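# Global Optimality in Average Reward Reinforcement Learning: The Exact Value of a Mixing Time Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent policy gradient methods for average-reward reinforcement learning do not need to know the mixing time $\tau$, but their guarantees stop at an approximation floor. We remove the floor and ask what knowledge of $\tau$ is worth to a learner that competes with the best policy in a smooth $d$-parameter class along one trajectory of length $T$. For every class with a nonsingular Fisher matrix, we determine, up to logarithmic factors, all the regret guarantees that one learner can meet simultaneously across mixing times. With an oracle, the minimax regret is $\tau^{(d+2)/4}\sqrt T$. Without one, the best exponent of $\tau$ in the $\sqrt T$ term is $\max\{(d+2)/4,\,d/2\}$, and attaining it forces an additive term $\tau^{d+2}$. The oracle therefore improves the leading term exactly when $d\ge3$. With polylogarithmically many parameters, it improves the exponent of $T$ even when $\tau$ is a constant.

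## 1 Introduction

An average-reward learner observes one unbroken trajectory. The mixing time of that trajectory controls how noisy the observed rewards are and how long an action can affect them. It is rarely known, and it is hard to estimate in a large state space. Whether a learner needs it is thus a basic question.

Patel et al. (2024) raised this question for global optimality under general policy parameterization. The PPGAE method of Bai et al. (2024) requires a mixing time oracle. Patel et al. gave an oracle-free guarantee of order $\sqrt\tau\,T^{-1/4}$ for the Multi-level Actor-Critic (MAC) of Suttle et al. (2023), and Ganesh et al. (2025) improved the rate to $T^{-1/2}$. These results suggest that the oracle is dispensable.

Each of these guarantees, however, contains an approximation error that does not vanish with $T$. Naskar et al. (2026) showed that when the underlying assumptions hold on all of $\mathbb R^d$, every policy in the class is already within that error of the optimum. The question thus remains open for learners that must approach the best policy in their class.

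We answer it, and find that the oracle is not dispensable. Our contributions are the following.

- **A complete characterization.** Up to logarithmic factors, one learner can have regret $g(\tau)$ at every mixing time $\tau$ if and only if $g$ satisfies two explicit inequalities (Theorem 1). They depend on the policy class only through $d$.
- **An oracle-free algorithm with no floor.** It attains every feasible $g$. It uses no critic or compatibility assumption, and its regret does not depend on the number of states or the hitting time.
- **A critical dimension.** For $d\le2$, the oracle affects only a lower-order term. For $d\ge3$, losing it multiplies the leading term by $\tau^{(d-2)/4}$ (Corollary 1).
- **A separation at constant mixing time.** With about $\log^2T$ parameters, every learner is suboptimal by a power of $T$ at $\tau=1$ or at $\tau=6$ (Theorem 2).

Section 2 reviews earlier work. Section 3 describes the problem and the algorithm, and Section 4 states the results. Full proofs are in the Appendix.

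| Algorithm | Mixing time known | Floor | Cumulative bound, up to logarithms | Matching lower bound in $\tau$ |
|---|---|---|---|---|
| PPGAE (Bai et al., 2024) | Yes | Yes | $\tau^2T^{3/4}$ | No |
| MAC (Patel et al., 2024) | No | Yes | $\sqrt\tau\,T^{3/4}$ | No |
| MLMC-NAC (Ganesh et al., 2025) | No | Yes | $\sqrt T$ for fixed $\tau$ | No |
| **This work** | Yes | No | $\tau^{(d+2)/4}\sqrt T$ | Yes |
| **This work** | No | No | $\tau^{\max\{(d+2)/4,\,d/2\}}\sqrt T+\tau^{d+2}$ | Yes |

*Table 1. Guarantees for general parameterizations. Earlier rates are multiplied by $T$, and their other problem constants are omitted. A floor adds a term linear in $T$.*

## 2 Related Works

**Policy Search.** Evaluating many policies from shared data by importance sampling goes back at least to Kearns et al. (1999). Papini et al. (2019) and Metelli et al. (2021) use truncated weights to obtain regret bounds for parametric classes in episodic problems. Azar et al. (2013) compete with a finite set of policies along one trajectory. Our base procedure combines truncated weights with successive elimination (Even-Dar et al., 2006).

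**Mixing Time.** In tabular problems, the minimax leading term is attainable without knowing the bias span (Boone and Zhang, 2024). The closest result to ours is that of Zamir et al. (2026), who prove that not knowing the span makes a *lower-order* tabular term quadratic in the span instead of linear. Our separation is in the leading term, and we determine the entire trade-off. Hu and Wager (2023) found exponents that depend on the mixing time in off-policy evaluation under partial observation. Theorem 2 uses a similar mechanism.

**Adaptation.** Trade-offs between regret on simple and complex instances are known for bandits (Lattimore, 2015; Locatelli and Carpentier, 2018; Hadiji, 2019), and our change-of-measure argument follows that pattern. We also borrow the slowly changing reward of Jaksch et al. (2010) and the random relabeling of latent states (Sekhari et al., 2021; Jia et al., 2023). Our way of combining guesses is related to regret balancing (Abbasi-Yadkori et al., 2020), whose average-reward version requires a known span bound (Masoumian and Wright, 2024).

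## 3 Problem Formulation

### 3.1 Average Reward Policy Optimization

Fix a finite action set $\mathcal A$, a finite feature set $\mathcal X$, and policies $\pi_\theta(a\mid x)$ indexed by $\theta\in\Theta=[0,1]^d$. An *environment* consists of a finite state space $\mathcal S$, a transition kernel, an initial distribution, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, and a feature map $x:\mathcal S\to\mathcal X$. In state $s$, the policy acts according to $\pi_\theta(\cdot\mid x(s))$. The feature map may be the identity.

Write $P_\theta$ for the state kernel under $\pi_\theta$, $d^{\pi_\theta}$ for its stationary distribution, and $J(\theta)$ for its stationary mean reward. Let $J^*=\sup_\theta J(\theta)$.

**Definition 1 (Mixing time).** Let $m(t;\theta)=\max_s\|P_\theta^t(s,\cdot)-d^{\pi_\theta}\|_{TV}$. For an integer $\tau\ge1$, let $\mathfrak M_\tau$ be the set of environments in which $m(l\tau;\theta)\le2^{-l}$ for all integers $l\ge0$ and all $\theta$.

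The usual condition $m(\tau;\theta)\le1/4$ implies this one (Levin and Peres, 2017, Section 4.5). Theorem 1 holds under either convention, and also if ergodicity is required.

A *learner* knows $T\ge2$, the policy class, $\mathcal S$, $x$ and $r$. It observes the full state, cannot reset, and may choose actions by any randomized history-dependent rule. Its regret and its *regret profile* are

$$\mathrm{Reg}=\sum_{t=1}^T(J^*-r_t),\qquad R(\tau)=\max\Big\{1,\ \sup_{\mathfrak M_\tau}\mathbf E[\mathrm{Reg}]\Big\}.$$

The profile is nondecreasing. With an oracle, we may choose a different learner for each $\tau$. Without one, the same learner must serve every $\tau$.

### 3.2 Local Elimination

The mixing time plays two roles, and we keep a separate guess for each. The guess $h$ describes memory: parameters within about $h^{-1/2}$ of one another can share data. The guess $v$ describes reward noise.

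Let $B\ge1$ bound the score, as in Assumption 1 below. Let $G\subset\Theta$ be the regular grid of mesh $1/\lceil B\sqrt d\,T^3\rceil$, and set

$$L=\lceil\log_2(8|G|T^3)\rceil,\qquad \Lambda=10^7L^3(3BL\sqrt d)^d.$$

**Algorithm 1: $\mathrm{ELIM}(h,v)$.** Set $H=hL$ and $\omega=20\sqrt{v/h}$. Partition $\Theta$ into $N_h=\lceil2BL\sqrt{dh}\rceil^d$ equal cubes, called *cells*. Initially all of $G$ is active. In phase $k=1,2,\dots$, set

$$\epsilon_k=2^{-k},\qquad I_k=\lceil64L/\epsilon_k+512L\omega^2/\epsilon_k^2\rceil,$$

and perform these steps.

1. For each cell containing an active point, choose one such point $\theta_c$. Follow $\pi_{\theta_c}$ for a *rollout* of $I_k+2$ segments, each of length $H$. Let $\bar r_0,\dots,\bar r_{I_k+1}$ be the mean rewards of the segments. As soon as some $|\bar r_i-\bar r_0|>\omega$, raise an *alarm* and halt.
2. For each active $\theta$ in that cell, let $W_i(\theta)$ be the product of the ratios $\pi_\theta(a_t\mid x_t)/\pi_{\theta_c}(a_t\mid x_t)$ over segments $i-1$ and $i$. Set
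$$X_i(\theta)=\min\{W_i(\theta),4\}\,(\bar r_i-\bar r_0),\qquad \hat J(\theta)=\bar r_0+\frac1{I_k}\sum_{i=2}^{I_k+1}X_i(\theta).$$
3. After all cells are processed, deactivate each point whose estimate is more than $2\epsilon_k$ below the largest estimate.

Centering at $\bar r_0$ makes the leading statistical error depend on $v$, however large $h$ is.

### 3.3 Combining the Guesses

An alarm reveals that $v$ is too small. There is no comparable test for $h$. We therefore try the values of $h$ in decreasing order, and require each to keep pace with the rewards collected by the earlier ones.

**Algorithm 2.** The inputs are $T$, an integer $\tau_0$, and a target profile $g:\{\tau_0,\tau_0+1,\dots\}\to[1,T]$. Start with $v=1$. An *epoch* lasts until an alarm, which doubles $v$ and starts a new epoch. At the start of an epoch, set

$$\gamma=g(\max\{v,\tau_0\}),\qquad b=2^{d/2+3}\Lambda\gamma,\qquad n_h=\lceil\gamma^2/(vh^{d/2})\rceil.$$

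Let $h_1>\dots>h_M=1$ be the powers of two with $(h/2)^{d/2+1}\le\gamma$. Repeat the following *pass*. Set $\beta=0$, and for $h=h_1,\dots,h_M$:

1. Run a fresh call of $\mathrm{ELIM}(h,v)$ for at most $n_h$ steps. Let $S_t$ be its total reward after $t$ steps.
2. *Abandon* the call at the first $t$ with $S_t<t\beta-b$.
3. If it completes $n_h$ steps without being abandoned, set $\beta\leftarrow\max\{\beta,(S_{n_h}-2Mb)/n_h\}$.

The algorithm stops after $T$ steps in total. We write $\theta_t$ for the parameter it uses at time $t$.

## 4 Global Convergence Analysis

### 4.1 Preliminaries

**Assumption 1.** Each $\pi_\theta(a\mid x)$ is positive and continuously differentiable in $\theta$, and $\|\nabla\log\pi_\theta(a\mid x)\|_2\le B$.

**Assumption 2.** At some interior point $\theta_0$, with $\psi=\nabla\log\pi_{\theta_0}$, the Fisher matrix

$$F(\theta_0)=|\mathcal X|^{-1}\sum_{x,a}\pi_{\theta_0}(a\mid x)\,\psi(x,a)\psi(x,a)^\top$$

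is nonsingular.

These weaken the score and Fisher conditions of Patel et al. (2024). The upper bound uses only Assumption 1. Assumption 2 serves the lower bound by excluding redundant parameters.

In Lemmas 1–3, Assumption 1 holds and the environment lies in $\mathfrak M_\tau$ with $\tau\le T$.

**Lemma 1.** Under any $\pi_\theta$, from any state, $\big|\mathbf E\sum_{t=1}^n(r_t-J(\theta))\big|\le2\tau$, and

$$\Pr\Big(\Big|\sum_{t=1}^n(r_t-J(\theta))\Big|>7\sqrt{n\tau L}\Big)\le2e^{-L}.$$

Moreover, $\max_GJ\ge J^*-4/T$.

The next lemma shows that the estimates stay accurate until an alarm, even when $v$ is far smaller than $\tau$.

**Lemma 2.** With probability at least $1-T^{-2}$, the following hold throughout Algorithm 2.

1. The noise guess satisfies $v\le\tau$.
2. Consider a phase-$k$ rollout with $h\ge\tau$, and any $\theta\in G$ in its cell. Whenever segments $0,\dots,j+1$ have been completed without an alarm,
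$$\Big|\sum_{i=2}^{j+1}\big(X_i(\theta)+\bar r_0-J(\theta)\big)\Big|\le I_k\epsilon_k.$$

**Lemma 3.** Every call of $\mathrm{ELIM}(h,v)$ starts at most $LN_h$ rollouts. On the event of Lemma 2, the first $n$ steps of any call with $h\ge\tau$ have regret at most

$$\Lambda\big(h^{d/2+1}+\sqrt{vh^{d/2}n}\big).$$

### 4.2 Global Convergence Guarantee

The following deterministic lemma controls an epoch. It assumes nothing about calls whose guess is too small.

**Lemma 4.** Fix an epoch and one of its guesses $h^*$. Suppose that every call with $h\ge h^*$ satisfies $S_t\ge tJ^*-b$ at each of its steps. If the epoch starts $n_{\rm pass}$ passes, then

$$(\text{regret in the epoch})+b\,n_{\rm pass}\le3Mb+6MbT/n_{h^*}.$$

**Definition 2.** A nondecreasing $g:\{\tau_0,\tau_0+1,\dots\}\to[1,T]$ is *admissible* if every $\tau$ with $g(\tau)<T$ satisfies

$$g(\tau_0)\ge\tau^{d/2+1},\tag{A}$$

$$g(\sigma)\,g(\tau)\ge\sigma\,\tau^{d/2}\,T\qquad\text{for all }\tau_0\le\sigma\le\tau.\tag{B}$$

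**Theorem 1.** Under Assumptions 1 and 2, there are constants $C_0,C$, depending only on the policy class, such that the following hold for every $T\ge2$ with $\tau_0=\lceil C_0\log T\rceil$.

**(a)** For every admissible $g$, Algorithm 2 satisfies
$$R(\tau)\le C(\log T)^{d+5}g(\tau)\qquad\text{for all }\tau\ge\tau_0.$$
The same bound holds on $\mathfrak M_\tau$ for $\mathbf E\sum_{t\le T}(J^*-J(\theta_t))$. The constant in this part depends only on $d$ and $B$.

**(b)** For every learner, the function $\tau\mapsto\min\{T,CR(\tau)\}$ is admissible.

*Proof sketch.* With regret budget $\gamma$, the correct guess can run for about $\gamma^2/(v\tau^{d/2})$ steps. Lemma 4 then bounds the regret of an epoch by roughly

$$\gamma+v\tau^{d/2}T/\gamma.\tag{1}$$

Condition (A) ensures that the correct guess is tried. Condition (B) bounds (1) by $2g(\tau)$.

For the converse, a window of $\tau$ actions can distinguish about $\tau^{d/2}$ policies. We attach a bonus to one of them and encrypt the memory that implements it. Until the bonus is detected, the environment looks like one with mixing time $\sigma$ in which all these policies are suboptimal. Trying each policy for one window gives (A), and detecting a small bonus through the noise gives (B). Appendices C and D contain the proofs.

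Below, $\widetilde O$ hides powers of $\log T$ and constants of the policy class.

**Corollary 1.** Under Assumptions 1 and 2, the minimax regret with an oracle is $\widetilde\Theta(\min\{T,\tau^{(d+2)/4}\sqrt T\})$ for $\tau\ge\tau_0$. For $p,q\ge0$, an oracle-free learner with $R(\tau)=\widetilde O(\tau^p\sqrt T+\tau^q)$ for all $\tau$ and $T$ exists if and only if

$$p\ge\frac{d+2}2\qquad\text{or}\qquad\Big(p\ge\max\Big\{\frac{d+2}4,\frac d2\Big\}\ \text{ and }\ q\ge d+2\Big).$$

**Remark.** Expression (1) explains the critical dimension. An oracle-free learner can adapt its budget to the noise it sees, but not to hidden memory. When it sees little noise, it must keep $\gamma$ near $\sqrt T$, and so it risks regret $\tau^{d/2}\sqrt T$. This exceeds the oracle rate exactly when $d>2$. The corollary also shows that, once the floor is removed, a leading term $\sqrt{\tau T}$ is impossible for every $d\ge1$, even with an oracle.

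**Discussion on Practicality.** With an oracle, regret becomes sublinear near $T=\tau^{d/2+1}$. An oracle-free learner with regret $\widetilde O(\sqrt T)$ on $\mathfrak M_{\tau_0}$ has linear worst-case regret until about $T=\tau^{d+2}$. Thus the required training budget is squared. The loss persists after that point. For $d=4$ and $\tau=T^{1/10}$, the oracle rate is $T^{0.65}$, whereas the best rate for such a learner is $T^{0.7}$.

These statements concern samples and the reward collected during learning. Algorithm 2 enumerates a grid of size $O(T^{3d})$, so it is not a practical replacement for gradient methods.

### 4.3 Many Parameters

Theorem 1 fixes $d$, and its separations appear when $\tau$ exceeds a power of $\log T$. If $d$ grows slowly with $T$, a constant mixing time suffices.

**Theorem 2.** Let $d=\lceil\log_2T\rceil^2$, $\mathcal X=\{0,\dots,d-1\}$, $\mathcal A=\{0,1\}$, and $\pi_\theta(1\mid x)=\theta_x$. Fix $\tau$ and let $T\to\infty$.

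**(a)** A learner that knows $\tau$ can achieve $R(\tau)=\widetilde O(T^{1-1/(\tau+3)})$.

**(b)** If $\tau\ge2$, every learner satisfies $R(\tau)=\widetilde\Omega\big(T\,R(1)^{-1/(\tau+1)}\big)$.

A learner that matches (a) at mixing time $1$ therefore has $R(\tau)=\widetilde\Omega(T^{1-3/(4\tau+4)})$. For every $\tau\ge6$, this exceeds (a) by a power of $T$. These exponents use the normalization of Definition 1, and we do not claim that they are tight.

## 5 Conclusion and Further Work

We determined, up to logarithmic factors, which regret profiles are achievable for a smooth policy class when the mixing time is unknown. A learner can adapt to the noise caused by slow mixing, but adapting to hidden memory has an unavoidable cost. The exact exponents in Theorem 2 remain open. So does the question of which additional structure lets a gradient method attain the profiles of Theorem 1.

# Appendix

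## A Proofs of Lemmas 1–3

We use the Azuma–Hoeffding inequality in the following form. If the increments of a martingale lie conditionally in intervals of lengths $c_i$, then each tail at distance $z$ has probability at most $\exp(-2z^2/\sum_i c_i^2)$.

**Proof of Lemma 1.** We have $|\mathbf Er_{t+1}-J(\theta)|\le m(t;\theta)\le2^{-\lfloor t/\tau\rfloor}$. These bounds sum to $2\tau$, which proves the first claim.

The tail bound is trivial for $n<\tau$. Otherwise, reveal the trajectory in at most $2n/\tau$ blocks of length at most $\tau$, and consider the Doob martingale of the centered reward sum. A block's reward has range at most $\tau$, and the expected centered future reward lies in $[-2\tau,2\tau]$. Each increment thus has conditional range at most $5\tau$. With probability at least $1-2e^{-L}$, the centered sum is at most $2\tau+5\sqrt{n\tau L}\le7\sqrt{n\tau L}$ in absolute value.

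Every $\theta$ has a grid neighbor whose action distributions are within $T^{-3}$ of its own in total variation. Couple the two policies for $\tau\lceil\log_2T\rceil+1\le2T^2$ steps. Their last expected rewards differ by at most $2/T$, and each is within $1/T$ of its stationary value. ∎

**Proof of Lemma 2.** If a segment or rollout is interrupted, we analyze its hypothetical continuation, of which the actual trajectory is a prefix. At most $T$ segments and $T$ rollouts are started. Completing phase $k$ takes at least $2^k$ steps, so every phase reached has $k\le L$ and $\epsilon_k\ge1/(2T)$.

*Alarms.* By Lemma 1, outside an event of probability $2Te^{-L}$, every completed segment satisfies $|\bar r_i-J(\theta_c)|\le7\sqrt{\tau/h}$. If $2v>\tau$, this gives $|\bar r_i-\bar r_0|\le14\sqrt{2v/h}<\omega$. Hence $v$ is doubled only when $2v\le\tau$, which proves part 1.

*Weights.* Fix a rollout with $h\ge\tau$ and a point $\theta$ in its cell. Write $\epsilon=\epsilon_k$ and $I=I_k$. By Assumption 1, each log ratio $Y=\log(\pi_\theta/\pi_{\theta_c})$ satisfies

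$$|Y|\le\delta:=1/(2L\sqrt h),\qquad\text{so that}\qquad \delta^2=1/(4HL).$$

Under $\pi_\theta$, the conditional mean of $e^{-Y}$ is $1$. Hoeffding's lemma therefore bounds the conditional mean of $Y$ by $\delta^2/2$. Over $2H$ steps, these means sum to at most $1/4$. Since $\log4>5/4$, Azuma–Hoeffding gives, from any starting state,

$$\Pr\nolimits_\theta(W_i>4)\le\exp\big(-1/(4H\delta^2)\big)=e^{-L}.$$

*Bias.* For $i\ge2$, let $\bar X_i$ be the conditional mean of $X_i$ at the start of segment $i-1$, when $\bar r_0$ is already known. Without truncation, a change of measure would make this mean $\mathbf E_\theta\bar r_i-\bar r_0$. Segment $i$ starts $H\ge\tau L$ steps later, so $|\mathbf E_\theta\bar r_i-J(\theta)|\le2^{-L}$. Truncation changes the mean by at most $\Pr_\theta(W_i>4)$. Hence

$$|\bar X_i+\bar r_0-J(\theta)|\le2^{1-L}\le\epsilon/2.\tag{2}$$

*Fluctuation.* Set $\lambda=\min\{1/8,\epsilon/(64\omega^2)\}$, so that $|\lambda X_i|\le1/2$. We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Along indices of one parity, and for either sign,

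$$\exp\Big(\sum_i\big(\pm\lambda(X_i-\bar X_i)-\lambda^2X_i^2\big)\Big)$$

is therefore a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$.

Before an alarm, $X_i^2\le16\omega^2$. Adding the two parities shows that, with probability at least $1-4e^{-L}$, every alarm-free prefix satisfies

$$\Big|\sum_i(X_i-\bar X_i)\Big|\le16\lambda\omega^2I+2L/\lambda\le I\epsilon/2.$$

Together with (2), this proves part 2. The total failure probability is at most $6T|G|e^{-L}\le T^{-2}$. ∎

**Proof of Lemma 3.** A call reaches at most $L$ phases, each with at most $N_h$ rollouts.

Now let $h\ge\tau$, and work on the event of Lemma 2. In a completed phase $k$, every estimate is accurate to within $\epsilon_k$. A maximizer of $J$ on $G$ thus stays active, and every survivor is within $4\epsilon_k$ of it. So each policy played in phase $k$ is within $8\epsilon_k$ of $\max_GJ$. This also holds trivially for $k=1$.

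Consider any prefix of a phase-$k$ rollout, and measure its regret against $\max_GJ$. Its first two segments and its last segment cost at most $3H$. For the other segments, apply Lemma 2 with $\theta=\theta_c$, for which $X_i+\bar r_0=\bar r_i$. They cost at most $9HI_k\epsilon_k$. With $\nu=vL^2/\epsilon_k^2$, the whole prefix costs at most

$$10HI_k\epsilon_k\le650hL^2+2.05\cdot10^6L\sqrt{v\nu}.$$

A completed rollout lasts at least $\nu$ steps. The last rollout has $\nu$ at most four times that of its predecessor, or $\nu=4vL^2$ if it has none. Hence $\sum\nu\le5n+4vL^2$, where the sum is over rollouts.

By Lemma 1 and Cauchy–Schwarz, the regret against $J^*$ is at most

$$4+650N_hhL^3+2.05\cdot10^6L\sqrt{vLN_h(5n+4vL^2)}\le10^7L^3\big(N_hh+\sqrt{vN_hn}\big),$$

where we used $v\le\tau\le h$. Finally, $N_h\le(3BL\sqrt d)^dh^{d/2}$. ∎

## B Proof of Lemma 4

We always have $0\le\beta\le1\le b$. Up to and including the step at which a call is abandoned,

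$$S_t\ge S_{t-1}\ge(t-1)\beta-b\ge t\beta-2b.\tag{3}$$

Classify each pass by what happens to its call with guess $h^*$.

*The call is completed.* For the rest of the pass, $\beta\ge J^*-3Mb/n_{h^*}$. By the hypothesis and (3), a pass of length $t$ has regret at most $2Mb+3Mbt/n_{h^*}$. There are at most $T/n_{h^*}$ such passes. Including the charge $b$ for each, they contribute at most $6MbT/n_{h^*}$.

*The call is abandoned.* Then $tJ^*-b\le S_t<t\beta-b$, so $\beta>J^*$. The earlier call that set this value of $\beta$ had regret less than $-2Mb$. Every other call in the pass has regret at most $2b$, by the hypothesis or by (3). Including the charge $b$, the pass contributes less than $-2Mb+2(M-1)b+b<0$.

*The epoch ends first.* This happens in at most one pass, which contributes at most $Mb+b\le3Mb$. ∎

## C Proof of Theorem 1(a)

The claim is trivial if $g(\tau)=T$. Otherwise, (A) gives $\tau\le T$. Work on the event of Lemma 2. There are at most $L$ epochs, and each has $M\le L$.

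Fix an epoch and let $\sigma=\max\{v,\tau_0\}\le\tau$, so that $\gamma=g(\sigma)$. Let $h^*$ be the power of two in $[\tau,2\tau)$. By (A), $(h^*/2)^{d/2+1}\le\gamma$, so $h^*$ is one of the guesses. For every guess $h\ge h^*$, Lemma 3 bounds the regret of each prefix of a call by

$$\Lambda\big(h^{d/2+1}+\gamma+\sqrt{vh^{d/2}}\big)\le\Lambda(2h^{d/2+1}+\gamma)\le b.$$

Lemma 4 therefore applies. Its bound is at most a constant times

$$L\Lambda\Big(g(\sigma)+\frac{\sigma\tau^{d/2}T}{g(\sigma)}\Big)\le2L\Lambda g(\tau),$$

by monotonicity and (B).

A pass starts at most $L^2N_{h_1}$ rollouts, and $4\tau L^2N_{h_1}\le b$ because $\tau\le h_1$. Let $n_{\rm roll}$ be the total number of rollouts. Summing over epochs gives

$$\mathrm{Reg}+4\tau n_{\rm roll}=O(L^2\Lambda g(\tau))=O\big((\log T)^{d+5}g(\tau)\big).\tag{4}$$

The left side never exceeds $5T^2$, so the failure event adds at most $5$ to its expectation. This proves the regret bound.

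For the second claim, let $V_\theta(s)=\sum_{t\ge1}\mathbf E_{\theta,s}[r_t-J(\theta)]$, so that $|V_\theta|\le2\tau$. The quantity

$$r_t-J(\theta_t)+V_{\theta_t}(s_{t+1})-V_{\theta_t}(s_t)$$

has conditional mean zero, and the $V$ terms telescope within each rollout. Hence $\mathbf E\sum_t(J^*-J(\theta_t))\le\mathbf E[\mathrm{Reg}+4\tau n_{\rm roll}]$, and (4) finishes the proof. ∎

## D Proof of Theorem 1(b)

### D.1 A testing problem

Let $x_1,x_2,\dots$ be independent and uniform on $\mathcal X$, and write $o_t=(x_t,a_t)$. We will specify a penalty $u_t\in[0,1]$ and tests $f_\mu(t)\in\{0,1\}$, all of which are functions of the pairs up to time $t$. Test $\mu$ *fires* when $f_\mu(t)=1$. Let $Z_\mu=\sum_{t=1}^Tf_\mu(t)$.

For $\epsilon,\Delta\in(0,1/4]$ and $\kappa\ge1$, the reward is

$$r_t=\tfrac12\big(y_t+\Delta(1-u_t)\big).$$

The bit $y_1$ is fair. With probability $1-1/\kappa$, we set $y_{t+1}=y_t$. Otherwise $y_{t+1}$ is redrawn, with mean $1/2$ under the *null* $\mathbf P_0$ and mean $1/2+\epsilon f_\mu(t)$ under the *alternative* $\mathbf P_\mu$.

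**Lemma 5.** Suppose the learner sees only the features, the bits, its own actions, and independent noise. Then $\mathbf P_\mu(Z_\mu\ge1)=\mathbf P_0(Z_\mu\ge1)$, and

$$\mathbf E_\mu Z_\mu\le\mathbf E_0Z_\mu+\epsilon T\sqrt{2\mathbf E_0Z_\mu/\kappa}.\tag{5}$$

If some $\pi_\theta$ fires test $\mu$ with stationary probability at least $\alpha$, then

$$\mathbf E_\mu\mathrm{Reg}\ge\tfrac12\big(\epsilon\alpha T-\Delta T-\epsilon\,\mathbf E_\mu Z_\mu\big).\tag{6}$$

*Proof.* The two laws agree up to the first firing, which gives the first claim. By convexity of relative entropy, each firing adds at most $-\frac1{2\kappa}\log(1-4\epsilon^2)\le4\epsilon^2/\kappa$ to $\mathrm{KL}(\mathbf P_0\|\mathbf P_\mu)$. The chain rule and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ give (5).

Let $e_t=\mathbf E_\mu y_t-1/2$. Then $e_1=0$, $e_t\ge0$, and $\kappa(e_{t+1}-e_t)=\epsilon\mathbf E_\mu f_\mu(t)-e_t$. Summing gives $\sum_{t\le T}e_t\le\epsilon\mathbf E_\mu Z_\mu$. In stationarity, the same recursion gives $J^*\ge\frac12(\frac12+\epsilon\alpha)$. These two bounds imply (6). ∎

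A test needs memory, and a learner observes the whole state. The next lemma conceals that memory.

**Lemma 6.** Consider an environment with states $(\zeta,\xi)$, where $\xi$ lies in a finite set $\Xi$ and neither the reward nor the feature depends on $\xi$. Let $Q=16T^3$. There is a random environment, with states $(\zeta,i,\eta)$ for $(i,\eta)\in[Q]\times\Xi$, that has these properties.

1. Every realization has the original $J(\theta)$, and the original $m(t;\theta)$ for $t\ge1$.
2. For any learner, the regret averaged over realizations is within $1/16$ of its expected regret in the original environment when it is shown $\zeta$ and independent uniform noise $(i,\eta)$.

*Proof.* Identify $\Xi$ with a cyclic group and draw a uniform function $\chi:[Q]\to\Xi$. At each step, draw a fresh uniform index $i$ and use the state $(\zeta,i,\xi+\chi(i))$. For fixed $\chi$, this is a bijective relabeling of the original state together with an independent uniform index. Part 1 follows.

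Reveal $\chi(i)$ only when $i$ first appears. Until an index repeats, the last two coordinates are independent uniform noise. A repeat has probability at most $T^2/Q$, and the total reward lies in $[0,T]$. This proves part 2. ∎

We always realize the null on the same state space, with $(i,\eta)$ drawn independently and uniformly at each step. The null and the alternatives then share the state space, reward function, and feature map. If an alternative lies in $\mathfrak M_\tau$, Lemma 6 gives

$$R(\tau)\ge\mathbf E_\mu\mathrm{Reg}-1/16.\tag{7}$$

### D.2 The environments

The map $\theta\mapsto\mathbf E_{x\sim{\rm Unif},\,a\sim\pi_\theta}\psi(x,a)$ vanishes at $\theta_0$, where its Jacobian is $F(\theta_0)$. By the inverse function theorem, its image contains a neighborhood of $0$. We can therefore choose a multiple $\phi$ of $\psi$ such that every $\mu\in[-2,2]^d$ is the mean of $\phi$ under some policy $\pi^\mu$ in the class. Let $D=\max_o\|\phi(o)\|_\infty$. Write $\phi_t=\phi(o_t)$, and let $\phi_t^1$ be its first coordinate.

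Fix $\tau_0\le\sigma\le\tau$ and $\epsilon\in(0,1/4]$. Set

$$\Delta=\epsilon/4,\quad\kappa=\lfloor\sigma/4\rfloor,\quad H=2\lfloor\tau/5\rfloor,\quad k=\lceil2D^2\log T\rceil,\quad w=2D\sqrt{dH}.$$

Let $\mu$ range over a maximal grid of spacing $9w/H$ in $[-2,-1]^d$. The size of this grid satisfies $N\ge(H/(9w))^d\ge c\tau^{d/2}$, where $c>0$ depends only on the class. Choose $C_0$ large enough that, for all such $\sigma$ and $\tau$,

$$\sigma\ge10,\qquad k+1\le\sigma/2,\qquad k\le H/2,\qquad w\le H/8,\qquad N\ge32D.$$

Define

$$u_t=\frac1D\Big(-\frac1k\sum_{i=0}^{k-1}\phi^1_{t-i}\Big)_+,\qquad f_\mu(t)=\mathbf 1\Big\{\max_{1\le j\le H}\Big\|\sum_{i=0}^{j-1}(\phi_{t-i}-\mu)\Big\|_\infty\le w\Big\}.$$

For $t\le0$, set $o_t$ to a fixed pair with $\phi^1\ge0$, so that $u_t=0$. The state consists of

$$\zeta_t=(x_t,y_t,o_{t-1},\dots,o_{t-k}),\qquad\xi_t=(o_{t-k-1},\dots,o_{t-H}).$$

We conceal $\xi_t$ using Lemma 6. The null does not use $\xi_t$.

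**Mixing.** Couple two copies of any $\pi_\theta$ so that they share their pairs from time $2$ onward, and share their redraw times. In an alternative, the stored pairs agree after $H+1$ transitions. The bits can then be made to agree at the next redraw. No redraw occurs in $2\kappa$ steps with probability at most $e^{-2}<1/4$.

The usual mixing time is thus at most $H+1+2\kappa\le\tau$. For the null, it is at most $k+1+2\kappa\le\sigma$. All these chains are ergodic, because every state can reach every state in exactly $H+2$ steps.

**Each test can be fired.** Under $\pi^\mu$, the vectors $\phi_t-\mu$ are independent and centered. Kolmogorov's maximal inequality bounds the failure probability in each coordinate by $HD^2/w^2=1/(4d)$. So (6) holds with $\alpha=3/4$.

**Tests exclude one another.** If $f_\mu(t)=1$, the sum of $\phi-\mu$ over any subinterval of $(t-H,t]$ has sup norm at most $2w$. Suppose that also $f_{\mu'}(t')=1$, with $|t-t'|\le H/2$. The two windows share at least $H/2$ steps, so $\|\mu-\mu'\|_\infty\le8w/H$. Hence $\mu=\mu'$.

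**Firing incurs a penalty.** Suppose $f_\mu(t)=1$. For each $0\le i<k$, the interval $(t-H/2-i,\,t-i]$ lies in the test window. Since $\mu^1\le-1$,

$$D\sum_{t-H/2<t'\le t}u_{t'}\ \ge\ -\frac1k\sum_{i=0}^{k-1}\ \sum_{t-H/2<t'\le t}\phi^1_{t'-i}\ \ge\ \frac H2-2w\ \ge\ \frac H4.$$

Divide $\{1,\dots,T\}$ into slots of length $H/2$, the last possibly shorter. Let $K_\mu$ count the slots in which test $\mu$ fires. At most one test fires in any slot, and a firing forces a penalty of at least $H/(4D)$ within that slot and the preceding one. Therefore

$$\sum_{t=1}^Tu_t\ge\frac H{8D}\sum_\mu K_\mu.\tag{8}$$

**The null limits the penalty.** Under $\pi^{(1,\dots,1)}$ in stationarity, Hoeffding's inequality gives $\mathbf Eu_t\le e^{-k/(2D^2)}\le1/T$. Consequently

$$R(\sigma)\ge\frac\Delta2\Big(\mathbf E_0\sum_tu_t-1\Big),\qquad\text{so}\qquad\mathbf E_0\sum_tu_t\le\frac{9R(\sigma)}\epsilon.$$

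By (8), some $\mu$ satisfies

$$\mathbf E_0K_\mu\le\frac{72DR(\sigma)}{\epsilon HN},\qquad\mathbf E_0Z_\mu\le\frac H2\,\mathbf E_0K_\mu\le\frac{36DR(\sigma)}{\epsilon N}.\tag{9}$$

### D.3 The two inequalities

Suppose $R(\tau)\le T/36$. For any $\epsilon\in[9R(\tau)/T,\,1/4]$, every alternative must satisfy

$$\mathbf E_\mu Z_\mu>T/4.\tag{10}$$

Otherwise, (6) and (7) would give $R(\tau)\ge\epsilon T/8-1/16\ge\frac98R(\tau)-\frac1{16}$, which is impossible because $R(\tau)\ge1$.

*Condition (A).* Take $\sigma=\tau_0$, $\epsilon=1/4$, and $\mu$ as in (9). By (10) and Lemma 5,

$$\frac14<\mathbf P_\mu(Z_\mu\ge1)=\mathbf P_0(Z_\mu\ge1)\le\mathbf E_0K_\mu\le\frac{288DR(\tau_0)}{HN}.$$

Thus $R(\tau_0)\ge c'\tau^{d/2+1}$ for a constant $c'>0$ depending only on the class.

*Condition (B).* Take any $\sigma\in[\tau_0,\tau]$, set $\epsilon=9R(\tau)/T$, and choose $\mu$ as in (9). Since $R(\sigma)\le R(\tau)$, we have $\mathbf E_0Z_\mu\le4DT/N\le T/8$. Now (5) and (10) imply

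$$\frac1{64}<\frac{2\epsilon^2\mathbf E_0Z_\mu}\kappa\le\frac{648D\,R(\sigma)R(\tau)}{\kappa NT}.$$

After decreasing $c'$ if necessary, $R(\sigma)R(\tau)\ge c'\sigma\tau^{d/2}T$.

Finally, let $g=\min\{T,CR\}$ with $C\ge\max\{36,1/c'\}$. If $g(\tau)<T$, then $R(\tau)<T/36$, and $g(\sigma)=CR(\sigma)$ for all $\sigma\le\tau$. The two bounds above give (A) and (B). ∎

## E Proof of Corollary 1

**With an oracle.** Set $g(\sigma)=\min\{T,\tau^{(d+2)/4}\sqrt T\}$ for $\sigma\le\tau$, and $g(\sigma)=T$ otherwise. If $g(\tau)<T$, then $\tau^{d/2+1}<T$, which gives (A). Condition (B) is immediate. The lower bound is (B) with $\sigma=\tau$.

**Sufficiency without an oracle.** The profile $\min\{T,\tau^{d/2+1}\sqrt T\}$ is admissible, which covers the first case.

For the second case, let $p=\max\{(d+2)/4,d/2\}$. Set $g(\tau)=\tau^p\sqrt T$ when $\tau^{d+2}\le T$, and $g(\tau)=T$ otherwise. Condition (A) holds because $g(\tau_0)\ge\sqrt T$. Condition (B) holds because

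$$\sigma^{p-1}\tau^{p-d/2}\ge\sigma^{2p-1-d/2}\ge1.$$

Also $g(\tau)\le\tau^p\sqrt T+\tau^{d+2}$. In both cases, mixing times below $\tau_0$ are covered by $R(\tau)\le R(\tau_0)$.

**Necessity.** The assumed bound gives $R(\tau_0)=\widetilde O(\sqrt T)$. Take $\tau=\lceil T^\delta\rceil$, with $\delta>0$ so small that $R(\tau)=\widetilde O(\tau^p\sqrt T)=o(T)$. Condition (B) at $\sigma=\tau_0$ forces $p\ge d/2$, and at $\sigma=\tau$ it forces $p\ge(d+2)/4$.

Now suppose $p<(d+2)/2$, and take $\tau=\lceil T^{1/(d+2)+\delta}\rceil$. For large $T$, inequality (A) fails, so $R(\tau)\ge T/C$. For small $\delta$, the term $\tau^p\sqrt T$ is polynomially smaller than $T$. Hence $q\,(1/(d+2)+\delta)\ge1$. Letting $\delta\to0$ gives $q\ge d+2$. ∎

## F Proof of Theorem 2

**(a)** Let $\epsilon=T^{-1/(\tau+3)}$ and $H=\tau\lceil\log_2(1/\epsilon)\rceil+1$. Choose uniformly random actions for

$$n=\lceil3\cdot2^H\epsilon^{-2}\log(2T(T+1)^d)\rceil=\widetilde O(\epsilon^{-\tau-2})$$

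blocks of length $H$. For each $\theta$ on the grid of mesh $1/T$, multiply the last reward of each block by that block's importance weight. The result lies in $[0,2^H]$, has conditional second moment at most $2^H$, and has conditional mean within $\epsilon$ of $J(\theta)$.

By Freedman's inequality, the average over blocks differs from the average of the conditional means by more than $\epsilon$ with probability at most $2\exp(-n\epsilon^2/(3\cdot2^H))$. With probability at least $1-1/T$, all the estimates are thus accurate to within $2\epsilon$.

Coupling for $H$ steps shows that the grid contains a policy within $2\epsilon+H/T$ of $J^*$. Following the empirical maximizer for the remaining time gives expected regret

$$nH+O(\epsilon T+H+\tau)=\widetilde O(T^{1-1/(\tau+3)}).$$

**(b)** We use the testing problem of Appendix D.1 with $\kappa=1$. Let $\rho=2^{-1/\tau}$ and $\alpha=1/(2d)$. Choose the smallest $H\ge1$ for which $\epsilon=\rho^{H+1}/4$ satisfies

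$$2^H/\epsilon\ge256R(1)/\alpha^3.$$

Since $2^H$ is a constant multiple of $\epsilon^{-\tau}$, we have $\epsilon=\widetilde\Theta(R(1)^{-1/(\tau+1)})$. Because $R(1)\le T$ and $\tau\ge2$, all large $T$ satisfy $H+1\le\log_2T$ and $\epsilon^{-2}\le T$.

Set $\Delta=\epsilon\alpha/4$ and $u_t=\mathbf 1\{x_t=0,\ a_t=1\}$. The alternatives are indexed by $\mu\in\{0,1\}^{\mathcal X}$ with $\mu_0=1$. Test $\mu$ fires at time $t>H$ when all of the following hold:

- $u_{t-H}=1$;
- the features $x_{t-H+1},\dots,x_t$ are distinct and nonzero;
- $a_i=\mu_{x_i}$ for $t-H<i\le t$.

The policy $\theta=\mu$ fires this test with stationary probability $\frac1d\prod_{i=1}^H(1-i/d)\ge\alpha$, since $H(H+1)\le d$.

*Realization.* The visible state is $\zeta_t=(x_t,y_t)$. The memory $\xi_t$ is initially empty and holds at most the last $H$ pairs. At each transition, with probability $1-\rho$, the memory is erased and the next bit is fair. Otherwise the next bit has mean $3/4$ if the memory is full and the test fires, and mean $1/2$ in every other case. The current pair is then stored.

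An erasure regenerates the state, so $m(t;\theta)\le\rho^t$ and the environment lies in $\mathfrak M_\tau$. Firing windows are disjoint, because feature $0$ occurs only at the start of each. Given the erasure coins, the likelihood of a visible history therefore has one factor for each firing window, and these factors involve disjoint sets of $H+1$ coins. Averaging over the coins gives exactly $\mathbf P_\mu$ with $\epsilon=\rho^{H+1}/4$. We conceal the memory by Lemma 6. The null has independent states, so it lies in $\mathfrak M_1$.

*Regret.* The expected regret under the null is $\frac\Delta2\mathbf E_0\sum_tu_t$. The average of $f_\mu(t)$ over $\mu$ is at most $2^{-H}u_{t-H}$. Hence some $\mu$ satisfies

$$\mathbf E_0Z_\mu\le\frac{8R(1)}{2^H\epsilon\alpha}\le\frac{\alpha^2}{32\epsilon^2}\le\frac{\alpha T}4.$$

By (5), $\mathbf E_\mu Z_\mu\le\alpha T/2$. Finally, (6) and (7) give

$$R(\tau)\ge\frac{\epsilon\alpha T}8-\frac1{16}=\widetilde\Omega\big(T\,R(1)^{-1/(\tau+1)}\big).\qquad∎$$
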